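# Optimal Experimenters Are Exponentially Slow to Find Model Error: A Logarithmic Detection Boundary and the Exact Falsification Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations show that experiments chosen for information gain can leave a wrong model unchallenged. We prove that the objective itself forces this. Consider a smooth regression model whose locally D-optimal design has as many settings as parameters. If an adaptive policy comes within $\varepsilon$ nats of the largest expected information gain attainable in $T$ steps, no test on its data detects a smooth error of size $o((\log T+T\varepsilon)^{-1/2})$, whatever the shape of the error. Greedy information maximization is within $O(\log T/T)$ nats of the best non-myopic policy, so the bound covers it. The logarithm is sharp: under a nondegeneracy condition, every policy this close to optimal reveals errors much larger than $(\log T)^{-1/2}$. An error of size $\delta$, which random design finds in order $\delta^{-2}$ steps, therefore takes an optimal experimenter $\exp(\Theta(\delta^{-2}))$ steps. Between these two scales we determine, with its exact constant, the least information that must be given up to obtain a test of prescribed level and power.

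## 1 Introduction

Adaptive experimenters are commonly scored by their expected information gain (EIG) about the parameters of a working model. The score is computed as if the model were right. This paper asks what a high score implies about the experimenter's chance of finding out that the model is wrong.

An enzyme assay shows the difficulty. The Michaelis–Menten curve has two parameters, and its optimal design uses two concentrations. Any nearby curve agrees with some Michaelis–Menten curve at those two points, so that design cannot check the model. An adaptive experimenter, however, does not know one of the two concentrations. It keeps revising its guess, and it may visit other settings or react to surprising outcomes. Its data could contain much more evidence than the ideal design, or almost none.

Choudhary (2026) bounds the power of any adequacy test by the misfit on the settings that a policy visits under the truth. In that study greedy EIG detected planted errors in 0.03% of campaigns, against 18.4% for random design. The bound takes the visited settings as an input. It does not say whether a good experimenter *must* visit uninformative ones, and the study leaves the optimal falsification budget undetermined. We answer both questions for models with saturated optimal designs.

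1. **Optimality forces blindness** (Theorems 1 and 2). A policy within $\varepsilon$ nats of the optimum has power at most $\alpha+C\delta\sqrt{\log T+T\varepsilon}$ against any smooth error of size $\delta$. Nothing else is assumed about the policy. Greedy EIG has $T\varepsilon=O(\log T)$.
2. **The detection boundary is $(\log T)^{-1/2}$** (Theorem 4). A near-optimal policy cannot hold its settings still, and their movement reveals every nondegenerate error above this scale.
3. **The falsification budget has an exact value** (Theorem 5). For $T^{-1/2}\ll\delta\ll(\log T)^{-1/2}$, level $\alpha$ and power $1-\beta$ cost
$$
(1+o(1))\,\frac{\mathrm{kl}(\alpha\|1-\beta)}{T\delta^2}\;\mathbb E[\rho_\theta^{-1}]
$$
nats of EIG, where $\rho_\theta$ is an explicit ratio of squared residual to lost information.

**Scope.** The results concern errors in the mean response and hold under the conditions of Section 3. The constants in the first two items are not evaluated, so they do not predict detection rates at a given small horizon. The appendices contain complete proofs.

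## 2 Related work

The conflict between estimation and lack-of-fit testing is classical for designs fixed in advance (Box and Draper, 1959; Atkinson, 1972; Wiens, 1991; Bischoff and Miller, 2006). De Boi and Van Soom (2026) study what a fixed Gaussian process design can test. Optimal designs with minimal support are the de la Garza phenomenon (de la Garza, 1954), which holds in many nonlinear models (Yang, 2010). These results do not control the settings that an adaptive policy visits while it learns.

The closest work is Choudhary (2026), together with Ma et al. (2026), who give a two-experiment example in which one-step EIG never observes the error. Our bound uses the opposite direction of relative entropy from Choudhary's. It then depends on the policy's behavior under the working model, which we show is controlled by its EIG. The working parameter that we match to a given truth is a self-confirming fixed point of the kind studied by Esponda and Pouzo (2016).

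Paninski (2005) and Kujala (2016) study the first-order asymptotics of greedy information maximization, and Kujala proves its asymptotic D-optimality. First-order optimality permits $o(T)$ arbitrary measurements, so it cannot identify a logarithmic amount of evidence. Theorem 2 supplies the rate that is needed. Its recursion resembles the analysis of vertex-direction design algorithms (Wynn, 1970). Our identifiability condition is a version of the saturated identifiability of Freise, Gaffke and Schwabe (2021).

Bounding mutual information by Fisher information through a logarithmic Sobolev inequality goes back to Efroimovich (1979); see also Aras et al. (2019). We apply the inequality of Brendle (2022) in the metric of the optimal Fisher information, which leaves a remainder of order $1/T$.

The mechanism behind the logarithm appears in Lai and Robbins (1979, 1981). They showed that stochastic approximation accumulates squared design error of order $\log T$, enough to estimate a slope. Theorem 4 establishes such an effect for every near-optimal policy, with no recursion to analyze. The evidence-per-cost ratio in Theorem 5 is in the spirit of Graves and Lai (1997), and the test that attains it is Wald's (1947).

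## 3 Power limits for near-optimal experimenters

At step $t$ a possibly randomized policy uses the history $H_{t-1}$ to choose $x_t$ in a compact set $\mathcal X\subset\mathbb R^d$, and observes $Y_t$. Responses follow a one-parameter natural exponential family $\{p_u\}$ whose natural parameter ranges over $\mathbb R$. Here $u$ is the mean and $V(u)>0$ is the variance. Bernoulli, Poisson and known-variance Gaussian responses are included.

The working model has mean $\mu(x,\theta)$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^k$. The function $\mu$ is smooth, meaning $C^\infty$ on a neighborhood of its domain. The prior density $\lambda$ is the square of a smooth function and has support $\Theta_0\subset\operatorname{int}\Theta$. Unmarked gradients are in $\theta$.

**Saturation.** Let $z_1,\dots,z_k:\Theta\to\mathcal X$ be smooth, and let $\xi_\theta$ be the uniform design on the points $z_i(\theta)$. Define
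$$
M(\xi,\theta)=\int\frac{\nabla\mu\,\nabla\mu^\top}{V(\mu)}\,d\xi,\qquad
M_\theta=M(\xi_\theta,\theta),\qquad
\Delta_\theta(x)=k-\frac{\nabla\mu^\top M_\theta^{-1}\nabla\mu}{V(\mu)},
$$
with $\mu$ evaluated at $(x,\theta)$. We assume throughout:

- **(S1)** For each $\vartheta\in\Theta$, the map $\Psi_\vartheta(\theta)=(\mu(z_i(\vartheta),\theta))_{i\le k}$ is injective on $\Theta$ and has nonsingular derivative.
- **(S2)** For some $c>0$ and all $x,\theta$, we have $\Delta_\theta(x)\ge c\min_i|x-z_i(\theta)|^2$.

By Kiefer and Wolfowitz (1960), $\Delta_\theta\ge0$ says that $\xi_\theta$ is locally D-optimal. We call $\Delta_\theta$ the *gap*.

**Model error.** Let $f_\delta(x,\theta)$ be any family of means that is smooth in $(x,\theta,\delta)$ and has $f_0=\mu$. An example is $\mu(x,\theta)+\delta g(x)$ for an arbitrary smooth $g$. Its *residual* is
$$
r_\theta(x)=\partial_\delta f_\delta(x,\theta)\big|_{\delta=0}-b_\theta^\top\nabla\mu(x,\theta),
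$$
where $b_\theta$ is the unique vector that makes $r_\theta$ vanish at every $z_i(\theta)$.

For a given policy, let $Q_\theta$ and $P_{\theta,\delta}$ be the laws of the history under the means $\mu(\cdot,\theta)$ and $f_\delta(\cdot,\theta)$. Let $Q$ and $P_\delta$ be their averages over $\theta\sim\lambda$. The policy's EIG is the mutual information $I_T=I(\theta;H_T)$ under the working model. Its *shortfall* is
$$
\varepsilon_T=I_T^\star-I_T,
$$
where $I_T^\star$ is the supremum over all adaptive policies. Unless stated otherwise, positive constants $c,C,\delta_0$ depend only on the model, the prior and the error family.

**Theorem 1 (Optimality forces blindness).** *For every policy, every $T\ge2$ and every $0<\delta\le\delta_0$, the laws of $H_T$ satisfy*
$$
\mathrm{TV}(P_\delta,Q)\le C\delta\sqrt{\log T+T\varepsilon_T}.
$$
*Hence any test with false-alarm probability at most $\alpha$ under $Q$ has power at most $\alpha+C\delta\sqrt{\log T+T\varepsilon_T}$ under $P_\delta$.*

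The proof has two parts (Appendices A and B). First, every policy obeys
$$
\mathbb E\sum_{t\le T}\Delta_\theta(x_t)\le 2T\varepsilon_T+C\log T \tag{1}
$$
under the working model. Second, each nearby truth agrees with some working curve on that curve's own optimal settings. One measurement then separates the two by at most $C\delta^2\Delta_\theta(x_t)$ nats.

The test may know the error family, and it need only be valid on prior average. The policy may be a dynamic program, a trained network or a language model.

**Theorem 2 (Greedy EIG is nearly optimal).** *The policy that maximizes the one-step information gain has $\varepsilon_T\le C\log T/T$ for all $T\ge2$.*

**Corollary 3 (Infinite mean detection time).** *Run greedy EIG, and let $\tau$ be a stopping time with $Q_\theta(\tau<\infty)\le\alpha<1$ for every $\theta$. With constants that also depend on $\alpha$,*
$$
P_\delta(\tau>T)\ge c\,T^{-C\delta^2}\qquad(T\ge2,\ 0<\delta\le\delta_0).
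$$
*In particular, $\tau$ has infinite mean under $P_\delta$ for every sufficiently small $\delta$.*

**A concrete example.** Take unit-variance Gaussian responses and $\mu=\theta_1x/(\theta_2+x)$ on $[0,x_{\max}]$, with $\Theta\subset(0,\infty)^2$. Put
$$
s=\frac{x(\theta_2+x_{\max})}{x_{\max}(\theta_2+x)}\in[0,1].
$$
The components of $\nabla\mu$ span $\{s,s^2\}$. The Lagrange basis at $s=\frac12$ and $s=1$ is $4s(1-s)$ and $s(2s-1)$, so
$$
\Delta_\theta=2\{1-16s^2(1-s)^2-s^2(2s-1)^2\}=2(2s-1)^2(1-s)(1+5s).
$$
This gives (S2) with $z_1=x_{\max}\theta_2/(x_{\max}+2\theta_2)$ and $z_2=x_{\max}$. Condition (S1) holds because $1/\mu$ is affine in $1/x$, with coefficients that determine $\theta$ smoothly. Appendix E checks the straight-line, exponential decay, Poisson and logistic models.

## 4 What an optimal experimenter still detects

When the optimal settings depend on $\theta$, an experimenter with $t$ observations misses them by about $t^{-1/2}$. This suggests that step $t$ yields about $\delta^2/t$ nats of evidence, and hence that the logarithm in Theorem 1 is real. The next theorem confirms it for all near-optimal policies.

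Let $v_i(\theta)$ be the $i$th column of $D\Psi_\theta(\theta)^{-1}$. Moving $\theta$ along $v_i$ changes the response at the $i$th optimal setting and, to first order, at no other.

- **(M)** For every $\theta\in\Theta_0$ there is an $i$ with $\nabla_xr_\theta(z_i(\theta))\cdot\partial_{v_i}z_i(\theta)\ne0$.

In words, some optimal setting moves with its own response, and the residual has nonzero slope in the direction of that movement.

**Theorem 4 (Detection boundary).** *Assume (M). Take any sequence of policies with $\varepsilon_T=O(\log T/T)$, and let $0<\delta=\delta_T\le\delta_0$. Then*
$$
\mathrm{TV}(P_\delta,Q)\to
\begin{cases}
0&\text{if }\delta\sqrt{\log T}\to0,\\
1&\text{if }\delta\sqrt{\log T}\to\infty.
\end{cases}
$$
*In the second case there is a test, not depending on the policy, whose false-alarm probability under $Q$ tends to zero and whose power under $P_{\theta,\delta}$ tends to one uniformly on $\Theta_0$.*

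The proof (Appendix C) shows that a near-optimal policy must measure often near every optimal setting. Each doubling of the number of visits to the moving setting then adds a fixed amount of squared residual. The test locates $\theta$ from the precisely placed measurements and looks for the residual in the early, imprecise ones.

Under (M), the horizon needed for reliable detection is therefore $\exp(\Theta(\delta^{-2}))$, both for greedy EIG and for a fully optimal planner. Independent sampling from a design of full support needs order $\delta^{-2}$ steps, by the usual score test.

**The example, continued.** The direction $v_1$ holds $\mu(x_{\max},\theta)$ fixed, so it changes $\theta_2$ and moves $z_1$. Thus (M) only requires $z_1$ to be a simple zero of the residual. An unmodeled background, $f_\delta=\mu+\delta$, has $r_\theta=(1-s)(1-2s)$. Weak substrate inhibition, $f_\delta=\theta_1x/(\theta_2+x+\delta x^2)$, has $r_\theta$ equal to a nonzero multiple of $(\theta_2+x)\,s(1-s)(1-2s)$. Both satisfy (M).

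## 5 The exact falsification budget

Below the boundary, detection must be paid for. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\mathcal B_T(\delta)$ be the infimum of $\varepsilon_T$ over policies that admit a test with
$$
Q_\theta(\text{reject})\le\alpha\quad(\theta\in\Theta),\qquad
P_{\theta,\delta}(\text{reject})\ge1-\beta\quad(\theta\in\Theta_0).
$$
Write $\mathrm{kl}$ for binary relative entropy, and put
$$
\rho_\theta=\sup_{x:\,\Delta_\theta(x)>0}\ \frac{r_\theta(x)^2}{V(\mu(x,\theta))\,\Delta_\theta(x)}.
$$
By (S2), $\rho_\theta$ is bounded.

**Theorem 5 (Price of falsifiability).** *Suppose that $r_\theta$ is not identically zero on $\mathcal X$ for any $\theta\in\Theta$. If $T\delta^2\to\infty$ and $\delta^2\log T\to0$, then*
$$
T\delta^2\,\mathcal B_T(\delta)\longrightarrow
\mathrm{kl}(\alpha\|1-\beta)\int\frac{\lambda(\theta)}{\rho_\theta}\,d\theta .
$$

The following policy approaches this value (Appendix D). Its tuning constants are $\alpha'<\alpha$, $\beta'<\beta$, a small $\zeta>0$ and a large $\bar s$.

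**Algorithm 1 (Sequential probing).**

1. Let $t_0$ be the largest power of two not exceeding $T/2$. Use epochs ending at times $1,2,4,\dots,t_0$. In an epoch with center $\vartheta$ and length $n$, draw settings independently from $\xi_\vartheta$. Form $\bar Y_i=\frac kn\sum Y_t\mathbf 1\{x_t=z_i(\vartheta)\}$ over the epoch, and fit $\theta$ by minimizing $|\Psi_\vartheta(\theta)-\bar Y|$ on $\Theta$. The first center is arbitrary, and each fit is the center of the next epoch.
2. Let $\vartheta$ and $\tilde\theta$ be the center and the fit of the last epoch. Choose $x^\dagger$ to minimize $V(\mu(x,\vartheta))\Delta_\vartheta(x)/r_\vartheta(x)^2$ subject to $|r_\vartheta(x)|\ge\zeta$. Set $r^\dagger=r_\vartheta(x^\dagger)$, $V^\dagger=V(\mu(x^\dagger,\vartheta))$ and $\omega=(\delta r^\dagger)^2/V^\dagger$.
3. Measure repeatedly at $x^\dagger$. After $j$ probes compute
$$
W_j=\frac{\delta r^\dagger}{V^\dagger}\sum_{l\le j}\{Y_{t_0+l}-\mu(x^\dagger,\tilde\theta)\}-\frac{j\omega}2 .
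$$
Stop and reject if $W_j\ge\log\frac{1-\beta'}{\alpha'}$. Otherwise stop if $W_j\le\log\frac{\beta'}{1-\alpha'}$ or $j\omega\ge\bar s$.
4. Draw all remaining settings from $\xi_\vartheta$.

**What sets the price.** The best probe maximizes discrepancy divided by the gap. This can differ from the setting of largest discrepancy, because a probe still carries some information about $\theta$.

The limiting constant also stays bounded as $\alpha\to0$, since $\mathrm{kl}(\alpha\|1-\beta)\to\log(1/\beta)$. Rejection needs evidence of order $\log(1/\alpha)$ under the truth. The budget is paid under the working model, where probing usually stops early.

For the background error in the enzyme example, $r_\theta^2/\Delta_\theta=(1-s)/\{2(1+5s)\}$. The best probe is the blank $x=0$, and $\rho_\theta=\frac12$. At $\alpha=\beta=0.05$ the budget is asymptotically about $5.30/(T\delta^2)$ nats.

## 6 Discussion

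For saturated models, low detection power is a consequence of optimizing EIG well. Theorem 1 turns a bound on an experimenter's shortfall into a bound on every adequacy test that could be run on its data. Better planning or a better detector cannot remove that bound. Theorem 5 shows that a vanishing sacrifice of information does remove it, reducing an exponential horizon to a polynomial one.

Several limits remain.

- Saturation matters. An optimal design with more than $k$ settings already has lack-of-fit degrees of freedom.
- A finite menu of settings is covered only when its optimal settings are constant on $\Theta$, and then (M) fails.
- Errors in the noise law can be found by replication and are not covered.
- The tests in Theorems 4 and 5 use the declared error family and size. The test in Theorem 4 controls false alarms on prior average, while that in Theorem 5 controls them at every parameter.
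- We do not determine the limiting power when $\delta^2\log T$ tends to a positive constant.

## Appendix A. Two entropy inequalities

Let $\mathbb E$ and $\mathbb P$ refer to $\theta\sim\lambda$ with history drawn from $Q_\theta$, and let a subscript $t$ denote conditioning on $H_t$. Write $L_t$ for the likelihood, $\lambda_t\propto\lambda L_t$ for the posterior, and $h$ for differential entropy. Define
$$
U_t=\frac k2\log\frac t{2\pi e}+h(\lambda)+\frac12\mathbb E\log\det M_\theta,\qquad
D_t=U_t-I_t,\qquad
R_t=\mathbb E\sum_{s\le t}\Delta_\theta(x_s).
$$
The benchmark $U_t$ does not depend on the policy, and
$$
D_t=\mathbb E\,h(\lambda_t)+\frac12\mathbb E\log\det M_\theta+\frac k2\log\frac t{2\pi e}. \tag{2}
$$

We use two consequences of saturation. Condition (S1) and compactness give
$$
|\Psi_\vartheta(\theta)-\Psi_\vartheta(\theta')|\ge c|\theta-\theta'|\qquad(\vartheta,\theta,\theta'\in\Theta). \tag{3}
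$$
For $\theta\in\Theta_0$, the smooth function $\vartheta\mapsto\log\det M(\xi_\vartheta,\theta)$ has an interior maximum at $\vartheta=\theta$. Therefore
$$
\log\det M(\xi_\vartheta,\theta)\ge\log\det M_\theta-C|\theta-\vartheta|^2\qquad(\vartheta\in\Theta). \tag{4}
$$

**Proposition 6 (Every gap costs information).** *For every policy and $t\ge1$, we have $R_t\le2tD_t+C$. In particular $D_t\ge-C/t$.*

*Proof.* Brendle (2022, Theorem 1) proves the following. If $\Sigma$ is a compact $k$-dimensional submanifold of a Euclidean space, without boundary and with mean curvature vector $\mathbf H$, then every positive smooth probability density $q$ on $\Sigma$ satisfies
$$
\int q\log q+k+\frac k2\log(4\pi)\le J(q)+\int q|\mathbf H|^2,\qquad
J(q)=\int\frac{|\nabla^\Sigma q|^2}{q}.
$$
Apply this after dilating $\Sigma$ by $\sqrt{2t}$. With $C_\Sigma=\max|\mathbf H|^2$, the result is
$$
\int q\log q\le\frac k2\log\frac t{2\pi e}+\frac{J(q)+C_\Sigma-kt}{2t}. \tag{5}
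$$
The inequality extends to nonnegative smooth $q$: add a constant, normalize, and let the constant tend to zero.

Place $\Theta$ in a large $k$-torus, and choose a smooth Riemannian metric on the torus that equals $M_\theta$ near $\Theta_0$. By Nash (1956), this manifold embeds isometrically as such a $\Sigma$. The posterior has density $q_t=\lambda_t/\sqrt{\det M_\theta}$ with respect to Riemannian volume. Taking expectations in (5) and using (2) gives
$$
-2tD_t\le\mathbb EJ(q_t)+C_\Sigma-kt .
$$
Here $\mathbb EJ(q_t)=\mathbb E[(\nabla\log q_t)^\top M_\theta^{-1}\nabla\log q_t]$, and
$$
\nabla\log q_t=\nabla\log q_0+\sum_{s\le t}\frac{Y_s-\mu(x_s,\theta)}{V(\mu(x_s,\theta))}\nabla\mu(x_s,\theta).
$$
Given $\theta$, the summands are martingale differences. Hence $\mathbb EJ(q_t)=J(q_0)+kt-R_t$. Finally $J(q_0)<\infty$, because $q_0$ is the square of a smooth function. ∎

Let $G_t(x)$ be the posterior mutual information between $\theta$ and a new response at $x$. The chain rule gives $I_{t+1}-I_t=\mathbb E\,G_t(x_{t+1})$. Put $K(u,u')=\mathrm{KL}(p_u\|p_{u'})$.

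**Lemma 7 (One-step gain).** *Let $u=\mu(x,\theta)$ have posterior mean $\bar u$ and posterior variance $\nu$. Then*
$$
c\nu\le G_t(x)\le\mathbb E_tK(u,\bar u)\le G_t(x)+C\nu^2 .
$$

*Proof.* Let $\bar p=\mathbb E_tp_u$, so that $G_t(x)=\mathbb E_t\mathrm{KL}(p_u\|\bar p)$. Second moments of the responses are bounded. Cauchy–Schwarz therefore gives
$$
(u-\bar u)^2\le C\int(\sqrt{p_u}-\sqrt{\bar p})^2\le C\,\mathrm{KL}(p_u\|\bar p),
$$
which proves the first inequality.

Next, $\mathbb E_tK(u,\bar u)-G_t(x)=\mathrm{KL}(\bar p\|p_{\bar u})$. This lies between zero and $\chi^2(\bar p\|p_{\bar u})=\mathbb E_tF(u,u')-1$, where $u'$ is an independent posterior copy and $F(u,u')=\int p_up_{u'}/p_{\bar u}$. The function $F$ is smooth because the natural parameter space is $\mathbb R$, and it equals one if either argument is $\bar u$. Apply the bound $|\mathbb E_t\phi(u)-\phi(\bar u)|\le\frac12\|\phi''\|_\infty\nu$ in each argument in turn. This yields $\mathbb E_tF-1\le\frac14\|\partial_u^2\partial_{u'}^2F\|_\infty\nu^2$. ∎

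**Proposition 8 (Information recursion).** *Let $\vartheta_t\in\Theta$ be $H_t$-measurable, and put $\bar G_t=k^{-1}\sum_iG_t(z_i(\vartheta_t))$. For every policy and $T\ge2$,*
$$
(T-1)D_T\le\sum_{t=1}^{T-1}\Big\{C\,\mathbb E|\theta-\vartheta_t|^2+t\,\mathbb E[\bar G_t-G_t(x_{t+1})]\Big\}.
$$

*Proof.* Condition on $H_t$. Write $\vartheta=\vartheta_t$, $m=\mathbb E_t|\theta-\vartheta|^2$, $u_i=\mu(z_i(\vartheta),\theta)$ and $\bar u_i=\mathbb E_tu_i$. Each $u_i$ has posterior variance at most $Cm$.

Since $K(u,\bar u)=\int_{\bar u}^u(u-y)V(y)^{-1}dy$, the signed root
$$
\phi(u,\bar u)=\operatorname{sgn}(u-\bar u)\sqrt{2K(u,\bar u)}
$$
is smooth, with $\partial_u\phi>0$ and $\partial_u\phi(\bar u,\bar u)=V(\bar u)^{-1/2}$. By (S1), the map $\theta\mapsto w=(\phi(u_i,\bar u_i))_{i\le k}$ is injective. The logarithm of its absolute Jacobian is
$$
\frac k2\log k+\frac12\log\det M(\xi_\vartheta,\theta)+\sum_i\log\big\{\sqrt{V(u_i)}\,\partial_u\phi(u_i,\bar u_i)\big\}.
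$$
Each term in the last sum is smooth and vanishes at $u_i=\bar u_i$. Its linear part has posterior mean zero, so its posterior mean is $O(m)$. With (4), the posterior entropy of $w$ is therefore at least
$$
h(\lambda_t)+\frac k2\log k+\frac12\mathbb E_t\log\det M_\theta-Cm .
$$

By the Gaussian maximum-entropy bound, it is at most $\frac k2\log(2\pi e\,\mathbb E_t|w|^2/k)$. Lemma 7 gives $\mathbb E_t|w|^2\le2k\bar G_t(1+Cm)$. Compare the two bounds, take expectations, and use (2) and Jensen's inequality:
$$
D_t\le\frac k2\log\frac{2t\,\mathbb E\bar G_t}{k}+C\,\mathbb Em .
$$
As $\log y\le y-1$, this implies $t\,\mathbb E\bar G_t\ge k/2+D_t-C\,\mathbb Em$. Also $D_{t+1}\le D_t+k/(2t)-\mathbb EG_t(x_{t+1})$. Together these give
$$
tD_{t+1}\le(t-1)D_t+C\,\mathbb Em+t\,\mathbb E[\bar G_t-G_t(x_{t+1})].
$$
Sum over $t$. ∎

**Proof of Theorem 2 and of (1).** Run greedy EIG, and let $\vartheta_t$ be the posterior mean. Apply (3) to two independent posterior draws, and then use Lemma 7:
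$$
\mathbb E_t|\theta-\vartheta_t|^2\le C\sum_i\operatorname{Var}_t\mu(z_i(\vartheta_t),\theta)\le C\bar G_t\le C\,G_t(x_{t+1}).
$$
The second term in Proposition 8 is nonpositive for this policy, so $(T-1)D_T\le CI_T$. Proposition 6 gives $I_T\le U_T+C\le C\log T$. Consequently
$$
U_T-\frac{C\log T}{T}\le I_T(\text{greedy})\le I_T^\star\le U_T+\frac CT. \tag{6}
$$
This proves Theorem 2. For an arbitrary policy, (6) gives $D_T\le\varepsilon_T+C\log T/T$, and Proposition 6 then gives (1). ∎

## Appendix B. The power ceiling

**Matching truths to working curves.** Fix a compact convex $\Theta_1\subset\operatorname{int}\Theta$ with $\Theta_0\subset\operatorname{int}\Theta_1$. By (S1) and the implicit function theorem, for small $\delta$ there is a map $\chi_\delta:\Theta_1\to\Theta$, jointly smooth in $(\theta,\delta)$, with $\chi_0(\theta)=\theta$ and
$$
f_\delta(z_i(\theta),\chi_\delta(\theta))=\mu(z_i(\theta),\theta)\qquad(i\le k).
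$$
It is within $O(\delta)$ of the identity in $C^1$. For small $\delta_0$ it is therefore a diffeomorphism onto a set containing $\Theta_0$. Write
$$
f_\delta(x,\chi_\delta(\theta))=\mu(x,\theta)+\delta\,r_{\theta,\delta}(x),\qquad
\tilde P_\theta=P_{\chi_\delta(\theta),\delta}.
$$
The function $r_{\theta,\delta}(x)$ is smooth in all its arguments and vanishes at each $z_i(\theta)$. Also $r_{\theta,0}=r_\theta$. By (S2),
$$
|r_{\theta,\delta}|\le C\sqrt{\Delta_\theta},\qquad |r_{\theta,\delta}-r_\theta|\le C\delta\sqrt{\Delta_\theta}.
$$
Uniformly over bounded $r$, we have $K(\mu,\mu+\delta r)=\delta^2r^2(1+O(\delta))/\{2V(\mu)\}$. The chain rule for relative entropy thus gives, for every policy,
$$
\mathrm{KL}(Q_\theta\|\tilde P_\theta)\le\frac{\delta^2}2(\rho_\theta+C\delta)\;\mathbb E_{Q_\theta}\sum_{t\le T}\Delta_\theta(x_t). \tag{7}
$$

**Proof of Theorem 1.** Let $\tilde P=\int\tilde P_\theta\,\lambda(d\theta)$. Convexity, (7) and (1) give
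$$
\mathrm{KL}(Q\|\tilde P)\le C\delta^2(\log T+T\varepsilon_T).
$$
The image of $\lambda$ under $\chi_\delta$ is within $C\delta$ of $\lambda$ in total variation, since $\lambda$ is smooth. Hence $\mathrm{TV}(\tilde P,P_\delta)\le C\delta$. Pinsker's inequality and the triangle inequality finish the proof. ∎

**Proof of Corollary 3.** Let $\lambda'$ be uniform on a closed ball inside $\{\lambda>0\}$. For small $\delta_0$, both $\lambda'$ and its image under $\chi_\delta$ are at most $C\lambda$. Let $Q'$ and $\tilde P'$ be the $\lambda'$-averages of $Q_\theta$ and $\tilde P_\theta$. Then $\tilde P'\le CP_\delta$ and $Q'(\tau>T)\ge1-\alpha$.

By (7), (1) and Theorem 2, the laws of $H_T$ satisfy $\mathrm{KL}(Q'\|\tilde P')\le C\delta^2\log T$. Data processing gives
$$
(1-\alpha)\log\frac1{\tilde P'(\tau>T)}-\log2\le C\delta^2\log T,
$$
which is the stated tail bound. Its sum over $T$ diverges when $\delta$ is small. ∎

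## Appendix C. The detection boundary

The first case of Theorem 4 follows from Theorem 1. For the second, let $\Lambda=\delta\sqrt{\log T}\to\infty$. Constants other than $\delta_0$ may now depend on the constant in $\varepsilon_T=O(\log T/T)$. By (1) and (6),
$$
R_T\le C\log T,\qquad I_T\ge\frac k2\log T-C .
$$
The function $\partial_{v_i}\mu(\cdot,\theta)$ vanishes at $z_j(\theta)$ for $j\ne i$. Considering the optimal setting nearest to $x$ and using (S2), we obtain for $0<\eta\le1$
$$
\{\partial_{v_i}\mu(x,\theta)\}^2\le C\eta^{-2}\Delta_\theta(x)\qquad\text{if }|x-z_i(\theta)|\ge\eta. \tag{8}
$$

### C.1 Every optimal setting is used

**Lemma 9.** *Let $N_i$ count the times $t\le T$ with $|x_t-z_i(\theta)|\le T^{-2/5}$. Then $\mathbb P(N_i\ge T^{9/10})\to1$ for each $i$.*

*Proof.* The information density $\imath=\log\{L_T(\theta)/\int L_T\,d\lambda\}$ has mean $I_T$. For any set $B=B(\theta)$ of positive prior mass, Jensen's inequality gives
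$$
\imath\le-\log\lambda(B)+Z_B,\qquad Z_B=\int\log\frac{L_T(\theta)}{L_T(\theta')}\,\lambda(d\theta'\mid B). \tag{9}
$$
Under $Q_\theta$, each increment of the log likelihood ratio has conditional mean and variance at most $C\{\mu(x_t,\theta)-\mu(x_t,\theta')\}^2$. A sum of such increments is therefore bounded in $L^1$ whenever the corresponding squares have a bounded sum.

First take $B$ to be the cube containing $\theta$ in a fixed grid of side $T^{-1/2}$. Then $\mathbb E|Z_B|\le C$. At most $CT^{k/2}$ cubes meet $\Theta_0$, so $\mathbb P(\lambda(B)\le e^{-y}T^{-k/2})\le Ce^{-y}$. Thus the positive part of $\imath-\frac k2\log T$ has bounded mean. The lower bound on $I_T$ controls the negative part, and so
$$
\imath=\frac k2\log T+O_{\mathbb P}(1). \tag{10}
$$

Now take the elongated set
$$
B=\{\theta+av_i(\theta)+y:\ |a|\le T^{-9/20},\ |y|\le T^{-1/2}\}.
$$
Its volume is at least $cT^{-k/2+1/20}$. Since $\lambda$ is continuous and almost surely positive at $\theta$,
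$$
-\log\lambda(B)\le\Big(\frac k2-\frac1{20}\Big)\log T+O_{\mathbb P}(1).
$$
Put $\Gamma_t=\sum_{s\le t}\{\partial_{v_i}\mu(x_s,\theta)\}^2$. For $\theta'\in B$ and $t\le T$, Taylor's theorem gives
$$
\sum_{s\le t}\{\mu(x_s,\theta)-\mu(x_s,\theta')\}^2\le2T^{-9/10}\Gamma_t+C .
$$
Fix $A>0$, and retain in $Z_B$ only the increments with $\Gamma_t\le AT^{9/10}$. Given $\theta$, this condition is known before $Y_t$ is drawn. The truncated sum is bounded in $L^1$, and it equals $Z_B$ on the event $\{\Gamma_T\le AT^{9/10}\}$.

On that event (9) gives $\imath\le(\frac k2-\frac1{20})\log T+O_{\mathbb P}(1)$. By (10), the event has vanishing probability. Hence $T^{-9/10}\Gamma_T\to\infty$ in probability. Finally, (8) gives
$$
\Gamma_T\le CN_i+CT^{4/5}\sum_t\Delta_\theta(x_t)=CN_i+O_{\mathbb P}(T^{4/5}\log T).\qquad∎
$$

### C.2 The settings cannot be held still

Differentiating $r_\theta(z_i(\theta))=0$ shows that (M) is equivalent to $\partial_{v_i}r_\theta(x)\ne0$ at $x=z_i(\theta)$, where the derivative holds $x$ fixed. By compactness, after reducing $\delta_0$, finitely many open balls $O\subset\Theta_1$ cover $\Theta_0$ with the following property. Each has an index $i$ and a ball $\mathcal N\subset\mathbb R^d$ such that:

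- $z_i(O)$ lies in the concentric ball of half the radius of $\mathcal N$;
- $\partial_{v_i}r_{\theta,\delta}(x)$ has constant sign and modulus at least $c$ for $\theta\in O$, $x\in\mathcal N\cap\mathcal X$ and $0\le\delta\le\delta_0$.

Use a partition of unity whose members are squares of smooth functions. It expresses $\lambda$ as a finite mixture of priors $\lambda'\le C\lambda$, each the square of a smooth function compactly supported in one ball $O$.

Fix one component, and let $\mathbb P'$ and $\mathbb E'$ refer to $\theta\sim\lambda'$. Lemma 9 and the bound on $R_T$ remain valid under $\mathbb P'$. Write $v=v_i$, and suppose the sign above is positive; the other case is symmetric.

Let $t_1<t_2<\cdots$ be the times up to $T$ at which $x_t\in\mathcal N$. Let $n=\lfloor T^{1/10}\rfloor$, and define
$$
S(\vartheta)=\sum_{l\le n}r_{\vartheta,\delta}(x_{t_l})^2,\qquad
Z(\vartheta)=\sum_{l\le n}r_{\vartheta,\delta}(x_{t_l})\{Y_{t_l}-\mu(x_{t_l},\vartheta)\}.
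$$
If there are fewer than $n$ visits, the sums run over all of them.

**Lemma 10.** *Uniformly in $0<\gamma<1$, we have $\mathbb P'(S(\theta)<c\gamma\log T)\le C\sqrt\gamma+o(1)$.*

*Proof.* Fix $j$ with $\log T\le2^j\le n/2$. Block $j$ consists of the visits numbered $2^j+1,\dots,2^{j+1}$. Let $E$ be the event that the block is completed by time $T$. Let $\sigma$ be its completion time on $E$, and $T$ otherwise.

On $E$, let $a(\theta)$ be the average of $r_{\theta,\delta}(x_{t_l})$ over the block. The function $a(\cdot)$ is determined by $H_\sigma$, and $\partial_va\ge c$ on $O$. Put $\psi(y)=\max\{-1,\min(1,y/\eta)\}$. Integrating by parts against the posterior $\lambda'_\sigma$ gives, on $E$,
$$
\frac c\eta\,\mathbb P'(|a(\theta)|<\eta\mid H_\sigma)
\le\int\partial_v[\psi(a)]\,\lambda'_\sigma
=-\int\psi(a)\,\{\operatorname{div}v+\partial_v\log\lambda'_\sigma\}\,\lambda'_\sigma .
$$
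The score $\partial_v\log\lambda'_\sigma(\theta)$ is the prior score plus a stopped martingale. There are at most $2^{j+1}$ visits to $\mathcal N$ by time $\sigma$, and (8) applies with a fixed radius at all other times. Hence
$$
\mathbb E'\{\partial_v\log\lambda'_\sigma(\theta)\}^2\le C(1+2^j+R_T)\le C2^j .
$$
It follows that $\mathbb P'(E,\ |a(\theta)|<\eta)\le C\eta\,2^{j/2}$.

A completed block contributes at least $2^ja(\theta)^2$ to $S(\theta)$. Taking $\eta=(\gamma2^{-j})^{1/2}$, the probability that it is completed and contributes less than $\gamma$ is at most $C\sqrt\gamma$.

There are at least $c\log T$ admissible blocks. By Markov's inequality, the probability that half or more are of this kind is at most $2C\sqrt\gamma$. By Lemma 9, all blocks are completed with probability tending to one. ∎

Choosing $\gamma$ proportional to $1/\Lambda$ yields
$$
\mathbb P'(\delta^2S(\theta)\ge2\Lambda)\to1. \tag{11}
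$$

### C.3 The test

Choose a $T^{-1}$-dense subset of $O$ with $O(T^k)$ points, and put $n'=\lfloor T^{9/10}\rfloor$. A grid point $\vartheta$ *passes* if both of the following hold.

- **(a)** For each $j\le k$, at least $n'$ settings lie within $2T^{-2/5}$ of $z_j(\vartheta)$, and the mean of the first $n'$ corresponding responses is within $T^{-1/3}$ of $\mu(z_j(\vartheta),\vartheta)$.
- **(b)** $\delta^2S(\vartheta)\ge\Lambda$ and $Z(\vartheta)\le\delta S(\vartheta)/2$.

The test rejects if no grid point passes in any of the finitely many components.

Consider either $Q_\theta$ or $\tilde P_\theta$, with $\theta\in\Theta_1$. Let $e_t$ be the response minus its true conditional mean. For bounded weights $w_t$ known before $Y_t$, and $|b|\le1$,
$$
\mathbb E\exp\Big(b\sum w_te_t-Cb^2\sum w_t^2\Big)\le1. \tag{12}
$$
Put $\mathcal M=\sum_{l\le n}r_{\theta,\delta}(x_{t_l})e_{t_l}$. The following three facts hold with probability tending to one, uniformly over these laws.

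1. Every completed noise average in (a) has modulus at most $T^{-2/5}$. Indeed, (12) with $b=\pm cT^{-2/5}$ bounds each failure probability by $2e^{-cT^{1/10}}$, and the grid has polynomial size.
2. If $\delta^2S(\theta)\ge\Lambda/2$, then $|\mathcal M|<\delta S(\theta)/4$. Here (12) with $b=\pm c\delta$ bounds the failure probability by $2e^{-c\Lambda}$.
3. For all $\vartheta\in O$ with $|\vartheta-\theta|\le CT^{-1/3}$, we have $|S(\vartheta)-S(\theta)|+|Z(\vartheta)-Z(\theta)|\le1$. The left side is at most $CT^{-1/3}\sum_{l\le n}(1+|Y_{t_l}|)$, whose mean tends to zero.

*False alarms.* Under $\mathbb P'$, take the grid point nearest to $\theta$. Lemma 9 and fact 1 give (a). Since $Z(\theta)=\mathcal M$, facts 2 and 3 and (11) give (b). Summing over the components shows that $Q(\text{reject})\to0$.

*Power.* Under $\tilde P_\theta$, suppose that the three facts hold and some $\vartheta$ passes. By (a) and fact 1, for every $j$,
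$$
|\mu(z_j(\vartheta),\theta)+\delta r_{\theta,\delta}(z_j(\vartheta))-\mu(z_j(\vartheta),\vartheta)|\le CT^{-1/3}.
$$
Since $r_{\theta,\delta}$ vanishes at $z_j(\theta)$, we have $|r_{\theta,\delta}(z_j(\vartheta))|\le C|\vartheta-\theta|$. Then (3) gives $(c-C\delta)|\vartheta-\theta|\le CT^{-1/3}$. For small $\delta_0$, fact 3 applies, and (b) gives
$$
\delta^2S(\theta)\ge\Lambda/2,\qquad Z(\theta)\le\delta S(\theta)/2+2 .
$$
But now $Z(\theta)=\delta S(\theta)+\mathcal M>\frac34\delta S(\theta)$ by fact 2. Since $\delta S(\theta)\ge\Lambda/(2\delta_0)\to\infty$, this is a contradiction for large $T$.

The test therefore rejects with probability tending to one, uniformly in $\theta\in\Theta_1$. Every $P_{\theta',\delta}$ with $\theta'\in\Theta_0$ is one of these laws. This proves Theorem 4. ∎

## Appendix D. The falsification budget

### D.1 Lower bound

Take any policy and test that meet the constraints. If $\lambda(\theta)>0$, then $\chi_\delta(\theta)\in\Theta_0$ for all small $\delta$. The test then rejects with probability at most $\alpha$ under $Q_\theta$, and at least $1-\beta$ under $\tilde P_\theta$. Data processing and (7) give
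$$
\frac{\delta^2}2\,\mathbb E_{Q_\theta}\sum_{t\le T}\Delta_\theta(x_t)\ge\frac{\mathrm{kl}(\alpha\|1-\beta)}{\rho_\theta+C\delta}.
$$
By (1), $T\delta^2\varepsilon_T\ge\delta^2R_T/2-C\delta^2\log T$. The last term vanishes, and Fatou's lemma gives the lower bound in Theorem 5.

### D.2 Level and power of Algorithm 1

Constants may now depend on the tuning constants. By compactness we can take $2\zeta\le\min_\theta\max_x|r_\theta(x)|$. Then $\omega\asymp\delta^2$, and the number $N$ of probes is at most $C\delta^{-2}=o(T)$.

Under $Q_\theta$, the vector $\bar Y$ from an epoch of length $n$ is conditionally an average of independent vectors with mean $\Psi_\vartheta(\theta)$. By (3), its fit $\hat\theta$ satisfies
$$
|\hat\theta-\theta|\le C|\bar Y-\Psi_\vartheta(\theta)|,\qquad
\mathbb E_{Q_\theta}|\hat\theta-\theta|^4\le Cn^{-2}. \tag{13}
$$
From now on $\vartheta$ is the last center. Both $\vartheta$ and $\tilde\theta$ equal $\theta+o_P(\delta)$, uniformly on $\Theta$.

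Under $P_{\theta,\delta}$ with $\theta\in\Theta_0$, the first inequality in (13) gives $\vartheta=\theta+O_P(\delta)$. In the last epoch,
$$
\bar Y=\Psi_\vartheta(\theta)+\delta\,D\Psi_\theta(\theta)\,b_\theta+o_P(\delta).
$$
Since $\Theta_0$ is interior, the inverse function theorem gives $\tilde\theta=\theta+\delta b_\theta+o_P(\delta)$. Hence $f_\delta(x,\theta)-\mu(x,\tilde\theta)=\delta r_\vartheta(x)+o_P(\delta)$, uniformly in $x$ and $\theta$.

Given $H_{t_0}$, the increments of $W_j$ are independent and identically distributed. They have variance $\omega(1+o_P(1))$ and third absolute central moment $O(\omega^{3/2})$. Their mean is $\omega(-\frac12+o_P(1))$ under $Q_\theta$, and $\omega(\frac12+o_P(1))$ under $P_{\theta,\delta}$. By Donsker's theorem for triangular arrays, $W_{\lfloor s/\omega\rfloor}$ converges on $[0,\bar s]$ to Brownian motion with drift $-\frac12$ or $\frac12$, respectively. This holds along every sequence of parameters.

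For these Brownian motions, the uncapped test is Wald's. Optional stopping shows that it has level $\alpha'$, power $1-\beta'$, and null mean duration $2\,\mathrm{kl}(\alpha'\|1-\beta')$. Choose $\bar s$ so that the capped test has power above $1-\beta$.

The capped exit time and the decision are almost surely continuous functionals of the Brownian path. For large $T$, Algorithm 1 therefore meets both constraints uniformly, and
$$
\limsup_{T\to\infty}\ \sup_\theta\mathbb E_{Q_\theta}[N\omega]\le2\,\mathrm{kl}(\alpha'\|1-\beta'). \tag{14}
$$

### D.3 Information lost by Algorithm 1

Apply Proposition 8 with $\vartheta_t$ equal to the center in force at step $t+1$, and equal to $\vartheta$ for $t\ge t_0$. By (13), $\mathbb E|\theta-\vartheta_t|^2\le C/t$. Steps that are not probes contribute nothing to the second term. Thus
$$
(T-1)D_T\le C\log T+\sum_tt\,\mathbb E\big[\mathbf 1\{t_0\le t<t_0+N\}\,\{\bar G_t-G_t(x^\dagger)\}\big]. \tag{15}
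$$
The same argument, with Proposition 6, gives $|D_t|\le C\log T/T$ for $t_0/2\le t\le t_0$.

For $t\ge t_0/2$, define
$$
A_t=t_0\,M_\vartheta^{1/2}\operatorname{Cov}_t(\theta)\,M_\vartheta^{1/2},\qquad
a(x)=\frac{M_\vartheta^{-1/2}\nabla\mu(x,\vartheta)}{\sqrt{V(\mu(x,\vartheta))}}.
$$
Then $|a(x)|^2=k-\Delta_\vartheta(x)$ and $\int aa^\top d\xi_\vartheta=\mathrm{Id}$. Lemma 7, Taylor's theorem and (13) give
$$
\mathbb E\sup_x|2t_0G_t(x)-a(x)^\top A_ta(x)|\le CT\,\mathbb E|\theta-\vartheta|^3\le CT^{-1/2}. \tag{16}
$$
We claim that $\mathbb E\|A_t-\mathrm{Id}\|\to0$ uniformly for $t_0\le t\le t_0+C\delta^{-2}$.

For the trace, let $l=\lfloor\sqrt T\rfloor$. Then
$$
\sum_{s=t_0-l}^{t_0-1}\mathbb E\bar G_s=I_{t_0}-I_{t_0-l}\le\frac k2\log\frac{t_0}{t_0-l}+\frac{C\log T}T=\frac{kl}{2t_0}(1+o(1)).
$$
By (16), some $s$ in this range has $\mathbb E\operatorname{tr}A_s\le k+o(1)$. Since $\vartheta$ is known at time $t_0/2$, the law of total variance makes $\mathbb E\operatorname{tr}A_t$ nonincreasing. The bound therefore holds for every $t\ge t_0$.

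For the determinant, Proposition 6, (2) and the Gaussian maximum-entropy bound give
$$
-\frac Ct\le D_t\le\frac12\mathbb E\log\det A_t+\frac k2\log\frac t{t_0}+C\,\mathbb E|\theta-\vartheta| .
$$
So $\mathbb E\log\det A_t\ge-o(1)$ in the stated range. The two bounds imply $\mathbb E[\operatorname{tr}A_t-k-\log\det A_t]\to0$. For each $\eta>0$, every eigenvalue $y$ satisfies $|y-1|\le\eta+C_\eta(y-1-\log y)$. The claim follows.

By the claim and (16), during probing $2t\bar G_t=k+o(1)$ and $2tG_t(x^\dagger)=k-\Delta_\vartheta(x^\dagger)+o(1)$, uniformly in $L^1$. At most $C\delta^{-2}$ terms of (15) are nonzero. Hence
$$
T\delta^2D_T\le\frac{\delta^2}2\,\mathbb E[N\Delta_\vartheta(x^\dagger)]+o(1)=\frac12\,\mathbb E[N\omega\,\kappa_\zeta(\vartheta)]+o(1),
$$
where $\kappa_\zeta(\vartheta)$ is the minimum value in step 2 of the algorithm.

A minimizer for $\kappa_{2\zeta}(\theta)$ is feasible for $\kappa_\zeta(\vartheta)$ once $\vartheta$ is close to $\theta$. Thus $\kappa_\zeta(\vartheta)\le\kappa_{2\zeta}(\theta)+o_P(1)$. Both $N\omega$ and $\kappa_\zeta$ are bounded, and (6) gives $\varepsilon_T\le D_T+C/T$. By (14),
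$$
\limsup_{T\to\infty} T\delta^2\,\mathcal B_T(\delta)\le\mathrm{kl}(\alpha'\|1-\beta')\int\kappa_{2\zeta}\,d\lambda .
$$
As $\zeta\downarrow0$, $\kappa_{2\zeta}(\theta)$ decreases boundedly to $1/\rho_\theta$. Letting also $\alpha'\uparrow\alpha$ and $\beta'\uparrow\beta$ completes the proof of Theorem 5. ∎

## Appendix E. Other standard models

In each case $\mathcal X$ is an interval, and the settings that depend on $\theta$ are assumed to lie in its interior. Condition (S1) holds because $\mu$, $\log\mu$ or $\operatorname{logit}\mu$ is affine in $x$, with coefficients that determine $\theta$ smoothly.

**Straight line.** For Gaussian responses on $[-1,1]$, the settings are $\pm1$ and $\Delta=1-x^2$. Condition (S2) holds and (M) fails.

**Exponential decay.** For Gaussian responses with mean $\theta_1e^{-\theta_2x}$ on $[0,x_{\max}]$, where $\theta_1,\theta_2>0$, put $y=\theta_2x$. The settings are $y=0$ and $y=1$, and
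$$
\Delta=2e^{-2y}\{e^{2y}-(1-y)^2-e^2y^2\}.
$$
The expression in braces has positive third derivative, so it has at most three zeros counted with multiplicity. These are a simple zero at $0$, with positive slope, and a double zero at $1$. This gives (S2).

**Poisson rate.** For mean $e^{\theta_1-\theta_2x}$ on $[0,x_{\max}]$ with $\theta_2>0$, the same formula holds with $y=\theta_2x/2$.

**Logistic dose–response.** With logit $y=\theta_1+\theta_2x$ and $\theta_2>0$, the settings are $y=\pm y_0$, where $y_0\tanh(y_0/2)=1$. Here
$$
(1+\cosh y)\,\Delta=2(1+\cosh y)-(1+\cosh y_0)(1+y^2/y_0^2).
$$
The right side has positive fourth derivative and double zeros at $\pm y_0$, and it is positive at infinity. This gives (S2).

In the last three models, each interior setting satisfies $\partial_{v_i}z_i\ne0$. Condition (M) therefore holds whenever such a setting is a simple zero of the residual.
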